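# A short proof of the linear characterization of weighted prospect stochastic dominance on a finite state-space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision analysis; Cumulative prospect theory; Stochastic dominance; Mixed-integer linear programming

## Abstract

Xu and Liesiö showed that, on a finite state-space, a prospect dominates a benchmark by prospect stochastic dominance, with or without probability weighting, exactly when a certain mixed-integer linear system is feasible. Their proof starts from two earlier characterizations of dominance and treats gains, losses, and distribution tails by separate arguments. We prove the same theorem directly from the definitions, under the usual convention that the reference outcome has zero utility. One lemma on non-negative prospects, whose main step is a summation by parts, covers both gains and losses. One substitution then eliminates all auxiliary variables of the linear system. The proof uses no earlier result on stochastic dominance, and it shows that the length of the outcome interval is a valid big-$M$ constant.

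## 1. Introduction

A stochastic dominance criterion ranks one uncertain prospect above another when a whole class of decision makers agrees on the ranking. For cumulative prospect theory (CPT; Tversky & Kahneman, 1992), two such criteria are of particular interest. Prospect Stochastic Dominance (PSD; Levy & Wiener, 1998) requires agreement among all S-shaped utility functions. Weighted Prospect Stochastic Dominance (PWSD; Baucells & Heukamp, 2006) also lets the probability weighting functions vary.

Xu and Liesiö (2026) made these criteria usable as constraints in optimization. Their main result (Theorem 4, with Theorem 3 as its unweighted version) states that, on a finite state-space, dominance over a benchmark is equivalent to the feasibility of an explicit mixed-integer linear system. Their proof, the only one known to us, has three layers. First, it quotes the characterizations of PSD by Levy and Wiener and of PWSD by Baucells and Heukamp. Second, it reduces these to finitely many inequalities, using three cases for gains, three for losses, and a further case analysis of two cut-off points that delimit the tails. Third, it linearizes the inequalities in three lemmas, two of which pass through auxiliary optimization problems. Xu (2025) follows the same plan for the related Markowitz dominance criteria.

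This paper gives a shorter proof of the same theorem, for the same linear system, without the quoted characterizations. The losses of a prospect, measured downwards from the reference outcome, are evaluated by a functional of the same form as its gains. It therefore suffices to compare non-negative prospects. For these we treat utility and probability weighting together in one inequality, so that the cut-off points never appear and PSD follows as a special case. Finally, the auxiliary variables of the linear system have a common best choice, and substituting it finishes the proof.

The individual tools are classical. The separation of gains from losses is part of the definition of CPT (Tversky & Kahneman, 1992). Testing integrated distribution functions only at the outcomes of the dominated prospect is familiar from Dentcheva and Ruszczyński (2003). Supporting lines followed by summation by parts are the standard route to the majorization inequalities of Hardy–Littlewood–Pólya, Tomić–Weyl, and Fuchs (see, e.g., Niculescu & Popovici, 2006). Our lemma is a finite, one-sided form of the criterion of Baucells and Heukamp (2006), and for convex weighting functions it reflects the risk aversion result of Chew et al. (1987). Our contribution is the short, self-contained derivation.

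Section 2 fixes the definitions. Section 3 states the lemma and the resulting dominance conditions. Section 4 presents the linear system and the main theorem, and Section 5 concludes. Appendix A contains the proofs.

## 2. Cumulative prospect theory and the dominance criteria

Let $S=\{s_i \mid i\in N\}$, $N=\{1,\dots,n\}$, be a state-space with probabilities $p_i\ge 0$ summing to one. A prospect is a map $X:S\to[a,b]$. Its outcomes are the numbers $x_i=X(s_i)$, including those in states of probability zero. We write $t_+=\max\{t,0\}$, $F_X(t)=\mathbb P(X\le t)$, and

$$F_X^2(t)=\int_{-\infty}^t F_X(\tau)\,d\tau=\sum_{k=1}^n p_k\,(t-x_k)_+ . \tag{1}$$

Fix a reference outcome $r\in[a,b]$. The set $U^S$ consists of the non-decreasing functions $u:[a,b]\to\mathbb R$ that are convex on $[a,r]$, concave on $[r,b]$, and satisfy $u(r)=0$.[^1] For $c\in[0,1]$, the set $W^c$ consists of the strictly increasing functions $w:[0,1]\to[0,1]$ that are convex on $[c,1]$ and satisfy $w(0)=0$ and $w(1)=1$. Neither $u$ nor $w$ is assumed continuous. The identity function, denoted by $\mathrm{id}$, belongs to every $W^c$.

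Given $u$ and weighting functions $w^-$ and $w^+$, the CPT value of $X$ is the finite sum

$$\begin{aligned}V(X)={}&\sum_{t<r}u(t)\big[w^-(\mathbb P(X\le t))-w^-(\mathbb P(X<t))\big]\\&+\sum_{t>r}u(t)\big[w^+(\mathbb P(X\ge t))-w^+(\mathbb P(X>t))\big].\end{aligned} \tag{2}$$

**Definition 1** (*PSD*). We write $X\succeq Y$ if $V(X)\ge V(Y)$ for every $u\in U^S$ when $w^-=w^+=\mathrm{id}$.

**Definition 2** (*PWSD*). For $c^-,c^+\in[0,1]$, we write $X\succeq_{c^-}^{c^+}Y$ if $V(X)\ge V(Y)$ for every $u\in U^S$, $w^-\in W^{c^-}$, and $w^+\in W^{c^+}$.

In statements about PWSD we adopt the indexing convention of Xu and Liesiö: $y_1\le\dots\le y_n$ and $r\in\{y_1,\dots,y_n\}$. This can always be arranged by adding a state of probability zero and relabeling. We also put $y_0=-\infty$ and $F_Y(y_0)=0$.

[^1]: This standard normalization is implicit in Xu and Liesiö (2026). It is immaterial for PSD, but their results on PWSD require it. Indeed, let $a<r<b$, let $X\equiv b$, and let $Y$ equal $a$ or $b$ with equal probabilities. Then $u\equiv-1$ and $w^\pm(q)=q^2$ would give $V(X)=-1<-1/2=V(Y)$, although $X$ is at least $Y$ in every state.

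## 3. Dominance conditions in a finite state-space

For $\ell\ge0$, let $U_\ell$ be the set of non-decreasing concave functions $v:[0,\ell]\to\mathbb R$ with $v(0)=0$. The rank-dependent value of $A:S\to[0,\ell]$ is

$$R_{v,w}(A)=\sum_{t>0}v(t)\big[w(\mathbb P(A\ge t))-w(\mathbb P(A>t))\big]. \tag{3}$$

With $v^+(t)=u(r+t)$ and $v^-(t)=-u(r-t)$, Eq. (2) becomes

$$V(X)=R_{v^+,w^+}\big((X-r)_+\big)-R_{v^-,w^-}\big((r-X)_+\big). \tag{4}$$

Both $v^+$ and $v^-$ are non-decreasing and concave, so the following lemma applies to both terms.

**Lemma 1.** *Let $A,B:S\to[0,\ell]$ and $c\in[0,1]$. Then $R_{v,w}(A)\ge R_{v,w}(B)$ for all $v\in U_\ell$ and $w\in W^c$ if and only if*

$$D(t):=\int_0^t\big[\mathbb P(A>\tau)-\mathbb P(B>\tau)\big]\,d\tau\ge0\quad\text{for every outcome } t \text{ of } B, \tag{5}$$

$$\mathbb P(A>t)\ge\min\{c,\ \mathbb P(B>t)\}\quad\text{for every } t\ge0. \tag{6}$$

*Moreover, (5) already follows from the comparisons with $w=\mathrm{id}$.*

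Condition (6) leaves two possibilities at each level $t$. Either $A$ has at least the tail probability of $B$, and monotonicity of $w$ is enough, or both probabilities lie in $[c,1]$, where $w$ is convex. In both cases the difference of the weighted probabilities is at least a non-negative multiple of the unweighted difference. These multiples can be chosen non-increasing in $t$, so summation by parts reduces the comparison to $D\ge 0$.

Applying the lemma once to gains and once to losses gives the conditions in Theorems 1 and 2 of Xu and Liesiö.

**Theorem 1** (Xu & Liesiö, 2026). *Let $X$ and $Y$ be prospects on $S$. Then $X\succeq Y$ if and only if*

$$F_X^2(y_i)-F_X^2(r)\le F_Y^2(y_i)-F_Y^2(r)\quad\forall\, i\in N \text{ with } y_i\ge r, \tag{7}$$

$$F_X^2(r)-F_X^2(x_i)\le F_Y^2(r)-F_Y^2(x_i)\quad\forall\, i\in N \text{ with } x_i<r. \tag{8}$$

*Under the indexing convention, $X\succeq_{c^-}^{c^+}Y$ if and only if (7) and (8) hold together with*

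$$\mathbb P(X<y_i)\le F_Y(y_{i-1})\quad\forall\, i\in N\text{ with } y_i\le r \text{ and } F_Y(y_{i-1})<c^-, \tag{9}$$

$$\mathbb P(X<y_i)\le\max\{F_Y(y_{i-1}),\,F_Y(r),\,1-c^+\}\quad\forall\, i\in N. \tag{10}$$

As an illustration, let $r=0$, and let $X$ and $Y$ have the outcomes $(2,2,4)$ and $(1,3,4)$ in three equally likely states. Add a null state in which both equal $0$. Then (7) holds with equality, and (8) and (9) are trivial. Condition (10) can fail only at the outcome $3$, where it reads $2/3\le\max\{1/3,\,1-c^+\}$. Hence PSD holds, and PWSD holds exactly when $c^+\le1/3$.

The threshold is already visible for linear utility, for which $V(X)-V(Y)=1+w^+(1/3)-2w^+(2/3)$. This is non-negative when $w^+$ is convex on $[1/3,1]$. It is negative when $w^+$ makes almost all of its ascent just above $1/3$.

## 4. Linear constraints for prospect stochastic dominance

Fix a benchmark $Y$ and a constant $M$, and let $N^+=\{i\in N\mid y_i\ge r\}$. The systems of Xu and Liesiö involve the outcome vector $x$, non-negative variables $h^+_{ik},d^-_k,g^-_{ik},h^-_{ik}$, and binary variables $z^+_k,z^-_{ik},\zeta^-_i,z_{ik}$. The *PSD system*, numbered (21)–(29) in their paper, is

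$$x_k+M(1-z_k^+)+h_{ik}^+\ge y_i\quad\forall\, i\in N^+,\ k\in N \tag{11}$$

$$r+Mz_k^++h_{ik}^+\ge y_i\quad\forall\, i\in N^+,\ k\in N \tag{12}$$

$$\sum_{k=1}^n p_kh_{ik}^+\le F_Y^2(y_i)-F_Y^2(r)\quad\forall\, i\in N^+ \tag{13}$$

$$x_k+d_k^-\ge r\quad\forall\, k\in N \tag{14}$$

$$x_i-g_{ik}^-\le y_k\quad\forall\, i,k\in N \tag{15}$$

$$x_i-x_k+M(1-z_{ik}^-)-h_{ik}^-\ge0\quad\forall\, i,k\in N \tag{16}$$

$$Mz_{ik}^--h_{ik}^-\ge0\quad\forall\, i,k\in N \tag{17}$$

$$r-x_i-M\zeta_i^-\le0\quad\forall\, i\in N \tag{18}$$

$$\sum_{k=1}^n p_k\big(d_k^-+g_{ik}^--h_{ik}^-\big)-M(1-\zeta_i^-)\le F_Y^2(r)\quad\forall\, i\in N. \tag{19}$$

The *PWSD system* consists of (11)–(19) and three further constraints, numbered (31)–(33) in their paper:

$$x_k+Mz_{ik}\ge y_i\quad\forall\, i,k\in N \tag{20}$$

$$\sum_{k=1}^n p_kz_{ik}\le F_Y(y_{i-1})\quad\forall\, i\in N\text{ with } y_i\le r\text{ and }F_Y(y_{i-1})<c^- \tag{21}$$

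$$\sum_{k=1}^n p_kz_{ik}\le\max\{F_Y(y_{i-1}),\,F_Y(r),\,1-c^+\}\quad\forall\, i\in N. \tag{22}$$

The main theorem combines their Theorems 3 and 4, with an explicit bound in place of a sufficiently large $M$.

**Theorem 2** (Xu & Liesiö, 2026). *Let $\mathbb X$ be any set of prospects on $S$, let $\mathcal X\subseteq[a,b]^n$ be the set of their outcome vectors, and let $Y$ be a prospect satisfying the indexing convention. Let $c^-,c^+\in[0,1]$ and $M\ge b-a$.*

*(i) If $X\in\mathbb X$ and $X\succeq_{c^-}^{c^+}Y$, then the outcome vector of $X$ extends to a solution of (11)–(22).*

*(ii) If $x\in\mathcal X$ extends to a solution of (11)–(22), then the prospect $X\in\mathbb X$ with outcome vector $x$ satisfies $X\succeq_{c^-}^{c^+}Y$.*

*Both statements also hold for the relation $\succeq$ and the system (11)–(19), without the indexing convention.*

Once $x$ is fixed, the constraints without sums only impose bounds on the auxiliary variables, and all these bounds can be attained at once. At that point, the four constraints with sums are exactly the four conditions of Theorem 1.

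Theorem 2 identifies two feasible sets, so it also identifies the optimal solutions for any objective. Taking $f(x)=\sum_i p_ix_i$ below gives Corollaries 1 and 2 of Xu and Liesiö.

**Corollary 1.** *Under the assumptions of Theorem 2, let $f:\mathcal X\to\mathbb R$. A prospect maximizes $f$ among the members of $\mathbb X$ that dominate $Y$ by PWSD (PSD) if and only if its outcome vector is part of a solution that maximizes $f(x)$ subject to $x\in\mathcal X$ and the PWSD (PSD) system.*

## 5. Discussion and conclusions

The linear characterization of PSD and PWSD on a finite state-space rests on one inequality for non-negative prospects and one substitution. Lemma 1 and its two applications replace both quoted characterizations and the case analyses that discretize them. The substitution replaces the three linearization lemmas. Unequal probabilities, null states, tied outcomes, discontinuous utility and weighting functions, and the extreme values $c^\pm\in\{0,1\}$ are all covered.

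The characterizations of Levy and Wiener (1998) and Baucells and Heukamp (2006) also apply to distributions with infinite support. That generality is not needed for the theorem of Xu and Liesiö, and we have not reproved it.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $0=t_0<t_1<\dots<t_m$ list $0$ and all outcomes of $A$ and $B$. For $v\in U_\ell$ and $j=1,\dots,m$, put

$$\Delta_j=t_j-t_{j-1},\qquad \sigma_j=\frac{v(t_j)-v(t_{j-1})}{\Delta_j},\qquad \alpha_j=\mathbb P(A\ge t_j),\qquad \beta_j=\mathbb P(B\ge t_j).$$

The sequences $\sigma$, $\alpha$, and $\beta$ are non-negative and non-increasing. Since $v(0)=w(0)=0$, rearranging (3) gives

$$R_{v,w}(A)=\sum_{j=1}^m\sigma_j\Delta_j\,w(\alpha_j),\qquad R_{v,w}(B)=\sum_{j=1}^m\sigma_j\Delta_j\,w(\beta_j). \tag{A.1}$$

Also $D(t_j)-D(t_{j-1})=\Delta_j(\alpha_j-\beta_j)$, and (6) says that $\alpha_j\ge\min\{c,\beta_j\}$ for all $j$.

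*Necessity.* For $v(t)=\min\{t,t_j\}$ and $w=\mathrm{id}$, the difference of the two sums in (A.1) is $D(t_j)$. This proves (5) and the last assertion of the lemma.

Suppose that $\alpha_j<q:=\min\{c,\beta_j\}$ for some $j$. Let $w$ equal $0$ on $[0,\alpha_j]$, equal $1$ on $[q,1]$, and be affine in between. For $0<\varepsilon<1$, the function $(1-\varepsilon)w+\varepsilon\,\mathrm{id}$ is strictly increasing, and it is affine on $[c,1]$, so it lies in $W^c$. Letting $\varepsilon\to0$ shows that the assumed comparison also holds for $w$. With $v=\mathrm{id}$, Eq. (A.1) then gives

$$t_{j-1}\ge R_{v,w}(A)\ge R_{v,w}(B)\ge t_j,$$

a contradiction. Hence (6) holds.

*Sufficiency.* By (5), $D\ge0$ on the set consisting of $0$ and the outcomes of $B$. Between consecutive points of this set, $\mathbb P(B>\tau)$ is constant, so $D$ is concave. Beyond the last point, $\mathbb P(B>\tau)=0$, so $D$ is non-decreasing. Thus $D\ge0$ on $[0,\infty)$.

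Fix $v\in U_\ell$ and $w\in W^c$. There are numbers $\lambda_1\ge\dots\ge\lambda_m\ge0$ such that

$$w(\alpha_j)-w(\beta_j)\ge\lambda_j(\alpha_j-\beta_j)\quad\text{for all } j. \tag{A.2}$$

They are chosen as follows.

- If $\beta_j\le c$, then $\alpha_j\ge\beta_j$ by (6). Take $\lambda_j=0$.
- If $c<\beta_j<1$, then $\alpha_j\ge c$ by (6). Take the left derivative of $w$ at $\beta_j$, which is the slope of a supporting line of $w$ on $[c,1]$.
- If $c<\beta_j=1$, then $\alpha_j\le\beta_j$, so (A.2) holds for all sufficiently large $\lambda_j$. Take one such value for all these indices, larger than the values chosen above.

The sequence $\lambda$ is non-increasing because $\beta$ is non-increasing and $w$ is increasing and convex on $[c,1]$.

Consequently $\kappa_j=\sigma_j\lambda_j$ is non-negative and non-increasing. Put $\kappa_{m+1}=0$. By (A.1), (A.2), and $D(0)=0$,

$$R_{v,w}(A)-R_{v,w}(B)\ \ge\ \sum_{j=1}^m\kappa_j\big[D(t_j)-D(t_{j-1})\big]=\sum_{j=1}^m(\kappa_j-\kappa_{j+1})\,D(t_j)\ \ge\ 0.\qquad\square$$

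**Proof of Theorem 1.** As $u$ ranges over $U^S$, the functions $v^+$ and $v^-$ in (4) range independently over $U_{b-r}$ and $U_{r-a}$, and either may be zero. Hence $X\succeq_{c^-}^{c^+}Y$ if and only if the comparison in Lemma 1 holds for both triples

$$(A,B,c)=\big((X-r)_+,\,(Y-r)_+,\,c^+\big)\quad\text{and}\quad(A,B,c)=\big((r-Y)_+,\,(r-X)_+,\,c^-\big).$$

Likewise, $X\succeq Y$ if and only if both comparisons hold with $w=\mathrm{id}$.

For the first triple, $D(t)=\int_r^{r+t}(F_Y-F_X)$, so (5) is (7). For the second, $D(t)=\int_{r-t}^r(F_Y-F_X)$, so (5) is (8). The assertion on PSD follows: necessity is the last assertion of the lemma, and sufficiency is its case $c=0$, in which (6) is void.

It remains to rewrite (6). For the first triple, it says that $F_X(t)\le\max\{F_Y(t),1-c^+\}$ for $t\ge r$. This is equivalent to

$$F_X(t)\le\max\{F_Y(t),\,F_Y(r),\,1-c^+\}\quad\text{for all } t\in\mathbb R, \tag{A.3}$$

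because the term $F_Y(r)$ is redundant for $t\ge r$, while the inequality for $t<r$ follows from that for $t=r$.

For the second triple, (6) says that $\mathbb P(Y<t)\ge\min\{c^-,\mathbb P(X<t)\}$ for $t\le r$. Taking one-sided limits shows that this is equivalent to $F_Y(t)\ge\min\{c^-,F_X(t)\}$ for $t<r$, that is, to

$$F_X(t)\le F_Y(t)\quad\text{for all } t<r\text{ with }F_Y(t)<c^-. \tag{A.4}$$

Neither (A.3) nor (A.4) imposes a restriction for $t\ge y_n$. On each non-empty interval $[y_{i-1},y_i)$, the function $F_Y$ equals $F_Y(y_{i-1})$ and the supremum of $F_X$ is $\mathbb P(X<y_i)$. Since $r$ is an outcome of $Y$, the intervals with $y_i\le r$ make up $(-\infty,r)$. Therefore (A.4) and (A.3) are, respectively, (9) and (10) for the indices with $y_{i-1}<y_i$.

The remaining indices add nothing. If $y_{i-1}=y_i$, any inequality imposed at $i$ is also imposed at $i-1$, with the same left-hand side and no larger a right-hand side. $\square$

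**Proof of Theorem 2.** Fix a prospect $X$ with outcome vector $x$. By Theorem 1, it suffices to show that (11)–(19) can be solved exactly when (7)–(8) hold, and that (20)–(22) can be solved exactly when (9)–(10) hold. The two groups of constraints share no auxiliary variables.

Write $\mathbf 1[\cdot]$ for the indicator of a condition. Whatever the values of $z_k^+$ and $z_{ik}^-$, the constraints without sums and the domains of the variables force

$$\begin{aligned}
h_{ik}^+&\ge\min\{(y_i-x_k)_+,\ y_i-r\}=(y_i-x_k)_+-(r-x_k)_+ &&\text{by (11), (12)},\\
d_k^-&\ge(r-x_k)_+,\qquad g_{ik}^-\ge(x_i-y_k)_+ &&\text{by (14), (15)},\\
h_{ik}^-&\le(x_i-x_k)_+ &&\text{by (16), (17)},\\
\zeta_i^-&\ge\mathbf 1[x_i<r],\qquad z_{ik}\ge\mathbf 1[x_k<y_i] &&\text{by (18), (20)}.
\end{aligned}$$

Set each of these variables equal to its bound, and put $z_k^+=\mathbf 1[x_k\ge r]$ and $z_{ik}^-=\mathbf 1[x_i\ge x_k]$. This assignment satisfies every constraint without a sum. Where the $M$-term is absent or zero, this is immediate. Elsewhere it holds because two points of $[a,b]$ differ by at most $M$.

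The left-hand sides of (13), (19), (21), and (22) are non-decreasing in $h^+,d^-,g^-,\zeta^-,z$, non-increasing in $h^-$, and independent of $z^+$ and $z^-$. The assignment therefore minimizes all of them simultaneously. Each group of constraints is thus solvable if and only if this assignment solves it.

Now substitute the assignment and use (1). Constraint (13) becomes (7). Since $\sum_kp_kz_{ik}=\mathbb P(X<y_i)$, constraints (21) and (22) become (9) and (10). Constraint (19) becomes

$$\big[F_X^2(r)-F_X^2(x_i)\big]-\big[F_Y^2(r)-F_Y^2(x_i)\big]\le M\,\mathbf 1[x_i\ge r].$$

For $x_i<r$, this is (8). For $x_i\ge r$, it always holds, because its left-hand side equals $\int_r^{x_i}(F_Y-F_X)\le b-a\le M$. $\square$

**Proof of Corollary 1.** By Theorem 2, the two problems maximize the same function over the same set of outcome vectors. $\square$
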